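\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\D}{\mathcal{D}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Stability Proof for a Competing Virus Model at and below the Epidemic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the discrete-time competing virus model of Par\'e, Vrabac, Sandberg, and Johansson, under their assumptions of strongly connected spreading graphs and a suitably bounded sampling parameter.
Their main theorem states that the healthy state is globally asymptotically stable when the linearization of every virus has spectral radius at most one.
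For two or more viruses we prove it by adding two elementary inequalities, weighted by Perron vectors.
For a single virus the statement fails on one boundary family of parameters. We identify that family exactly and prove the statement everywhere else.
\end{abstract}

\section{Introduction}

When several diseases, products, or rumors compete for one population, a basic question is whether all of them will disappear. In networked SIS models the answer is governed by a spectral radius. Strictly below the threshold, comparison with the linearization suffices. At the threshold the linearization does not decay, and extinction must come from the nonlinear terms.

The continuous-time threshold theory goes back to \cite{ly}; see \cite{mei} for a review and \cite{multi} for competing viruses. A discrete-time model for one virus was analyzed in \cite{single}. In \cite{source}, Par\'e, Vrabac, Sandberg, and Johansson extended it to any number of viruses. Their Theorem~1, on global stability of the healthy state, is the subject of this paper. Its proof treats spectral radius less than one and equal to one separately. Each case imports a diagonal Lyapunov matrix, from \cite{rantzer} and \cite{single} respectively, and continues with a chain of matrix inequalities. In \cite{cui}, an analogous theorem is given for layered networks. In \cite{gracy}, the theorem is quoted, and exponential stability is shown strictly below the threshold. In \cite{dung}, one virus strictly below the threshold is treated by linear comparison.

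A second standard method uses a linear Lyapunov function weighted by a left Perron vector \cite{guo,mei}. The closest discrete-time instance we know is \cite{liu}, which concerns the endemic state of one virus under a tighter bound on the sampling parameter. At the threshold a linear function of this kind need not decrease strictly. The method therefore also calls for LaSalle's invariance principle and an argument that infection spreads through the whole graph.

We keep the linear function and add one observation: the \emph{squares} of the infection levels satisfy a linear inequality of their own. With two or more viruses, its matrix has spectral radius strictly less than one, even at the threshold, and its error term is twice the term that the linear function loses. A weighted sum of the two inequalities then proves the theorem. It needs no separate critical case, diagonal stability theorem, invariance principle, or tracking of paths in the graph. Adding a correction to make a Lyapunov function strict is a familiar strategy \cite{mm}, and linear bounds on first and second moments were used for the stochastic SIS model in \cite{ogura}. We have not seen the present construction elsewhere.

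The statement in \cite{source} also allows a single virus. The same computation covers that case, unless every bound on the sampling parameter is attained. In this remaining situation a short classical argument shows that the statement is true for aperiodic graphs and false for periodic ones.

Section~\ref{sec:mod} recalls the model and its assumptions. Section~\ref{sec:analysis} proves the stability theorem, followed by a decay estimate and the criterion of \cite{source} for uniqueness of the equilibrium. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The vectors $\0$ and $\1$ have all entries zero and one, and $\1_S$ is the indicator vector of $S\subseteq[n]$. Inequalities between vectors or matrices are entrywise, with $\gg$ meaning strict inequality in every entry. The entrywise product of two vectors is $x\circ y$. The symbols $\|\cdot\|$ and $\rho(\cdot)$ stand for the Euclidean norm and the spectral radius.

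\section{Competing Virus Model}\label{sec:mod}

There are $n$ agents and $m\ge1$ viruses, and $x_i^k[t]$ is the level of virus $k$ at agent $i$ at time $t$. Given infection rates $\beta_{ij}^k$, healing rates $\delta_i^k$, and a sampling parameter $h$, let $B^k=(\beta^k_{ij})$, $D^k=\diag(\delta_i^k)$, and
\[
A^k=I-hD^k,\qquad C^k=hB^k,\qquad M^k=A^k+C^k=I-hD^k+hB^k .
\]
The model of \cite{source} is
\begin{equation}\label{eq:model}
x^k[t+1]=A^kx^k[t]+(\1-s[t])\circ \big(C^kx^k[t]\big),\qquad s[t]=\sum_{l=1}^m x^l[t],
\end{equation}
with state space
\begin{equation}\label{eq:D}
\D=\Big\{(x^1,\dots,x^m)\;\Big|\;x^k\ge\0\text{ for all }k\in[m],\ \sum_{k=1}^m x^k\le\1\Big\}.
\end{equation}
We use the five assumptions of \cite{source}, with the same numbering.

\begin{assumption}\label{a:init}
The initial state lies in $\D$.
\end{assumption}

\begin{assumption}\label{a:pos}
All the rates $\delta_i^k$ and $\beta_{ij}^k$ are nonnegative.
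\end{assumption}

\begin{assumption}\label{a:step}
The sampling parameter satisfies $hD^k\le I$ for each $k\in[m]$, and $h\sum_{k=1}^m B^k\1\le\1$.
\end{assumption}

\begin{assumption}\label{a:nontriv}
There are at least two agents, $h>0$, and no $B^k$ is zero.
\end{assumption}

\begin{assumption}\label{a:irr}
Each $B^k$ is irreducible, that is, its directed graph is strongly connected.
\end{assumption}

The next fact is Lemma~1 of \cite{source}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:inv}
Under Assumptions \ref{a:init}--\ref{a:nontriv}, the state of \eqref{eq:model} remains in $\D$ for all $t\ge0$.
\end{lemma}
\begin{proof}
If the state at time $t$ is in $\D$, then both terms of $x^k[t+1]$ in \eqref{eq:model} are nonnegative. Summing over $k$, and using $A^k\le I$ and $\sum_kC^kx^k[t]\le\1$, gives $s[t+1]\le s[t]+(\1-s[t])=\1$.
\end{proof}

\section{Analysis}\label{sec:analysis}

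As in \cite{source}, the system is considered only on $\D$.

\begin{definition}
The \emph{healthy state} is the equilibrium $x^1=\dots=x^m=\0$. It is \emph{asymptotically stable with domain of attraction $\D$} if it is Lyapunov stable relative to $\D$ and every trajectory in $\D$ converges to it.
\end{definition}

\begin{definition}
The system is \emph{saturated} if there is only one virus and all the bounds in Assumption~\ref{a:step} are attained: $m=1$, $hD^1=I$, and $hB^1\1=\1$.
\end{definition}

Our only external tool is the following part of Perron--Frobenius theory \cite[Ch.~1]{seneta}. Part (ii) is used only for saturated systems.

\begin{prop}\label{prop:pf}
Let $Q$ be an irreducible nonnegative $n\times n$ matrix with $n>1$.
\begin{enumerate}
\item[(i)] $Q$ has left and right eigenvectors for $\rho(Q)$ whose entries are all positive.
\item[(ii)] Either $Q$ is \emph{aperiodic}, and $Q^L\gg0$ for some $L\ge1$, or $Q$ is \emph{periodic}, and $[n]$ can be partitioned into $d\ge2$ nonempty sets $S_l$, indexed modulo $d$, such that $q_{ij}>0$ and $i\in S_{l+1}$ imply $j\in S_l$.
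\end{enumerate}
\end{prop}

We can now state Theorem~1 of \cite{source}, with the one exception that it requires. The exception cannot occur when $m\ge2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:init}--\ref{a:irr} hold, and let $\rho(I-hD^k+hB^k)\le1$ for every $k\in[m]$. Then the healthy state of \eqref{eq:model} is asymptotically stable with domain of attraction $\D$, unless the system is saturated and $B^1$ is periodic. In that case $\D$ contains a nonconstant periodic orbit.
\end{theorem}

\begin{proof}
Fix a virus $k$ and drop its index. Write $x=x^k[t]$, $x^+=x^k[t+1]$, and $y=Cx$. Let $r_i\in(0,1]$ be the $i$th row sum of $C$, and set
\[
N=A^2+\diag(r_i)\,C ,
\]
where $A^2$ is the square of $A$. Since $x\le s[t]\le\1$ by Lemma~\ref{lem:inv},
\begin{equation}\label{eq:first}
\0\le x^+\le Mx-x\circ y .
\end{equation}
In particular $\0\le x^+\le Ax+y$. Square this entrywise, and use $A\le I$ and the Cauchy--Schwarz inequality $y_i^2\le r_i\sum_jc_{ij}x_j^2$, to obtain
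\begin{equation}\label{eq:second}
x^+\circ x^+\le N(x\circ x)+2\,x\circ y .
\end{equation}

Both $M$ and $N$ are nonnegative and irreducible. Let $w\gg\0$ and $p\gg\0$ be their respective left Perron vectors, scaled so that $2p\le w$. Since $w^\top M\le w^\top$, inequality \eqref{eq:first} shows that $w^\top x$ never increases. This holds for every virus, so the healthy state is Lyapunov stable.

Suppose that the system is not saturated. We have $N\le M$, and we claim that $N\ne M$. Indeed, $N=M$ forces $r_i=1$ for all $i$. Assumptions \ref{a:step} and \ref{a:nontriv} then give $m=1$, and $w^\top\1\ge w^\top M\1=w^\top A\1+w^\top\1$ gives $A=0$, so the system would be saturated. With $u\gg\0$ a right Perron vector of $N$, it follows that
\[
\rho(N)\,w^\top u=w^\top Nu<w^\top Mu\le w^\top u,
\]
so $\rho(N)<1$. Now define
\[
V(x)=w^\top x+p^\top(x\circ x).
\]
Multiply \eqref{eq:first} by $w^\top$ and \eqref{eq:second} by $p^\top$, and add. The terms in $x\circ y$ contribute $(2p-w)^\top(x\circ y)\le0$, so
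\begin{equation}\label{eq:V}
V(x^+)\le V(x)-\big(1-\rho(N)\big)\,p^\top(x\circ x).
\end{equation}
Since $V\ge0$, summing over time gives $\sum_t p^\top(x[t]\circ x[t])<\infty$. Hence $x[t]\to\0$, which proves the theorem for every system that is not saturated.

It remains to consider a saturated system, for which $x^+=Cx-x\circ Cx$ and $C\1=\1$. If $C$ is periodic, the sets in Proposition~\ref{prop:pf}(ii) satisfy $C\1_{S_l}=\1_{S_{l+1}}$. They are disjoint, so the system maps $\1_{S_l}$ to $\1_{S_{l+1}}$, giving an orbit of period $d$. Otherwise $C^L\gg0$ for some $L$. Multiplying \eqref{eq:first} by $w^\top$ and summing over time gives $x[t]\circ Cx[t]\to\0$. Thus, if $z$ is a limit point of the trajectory, then $z\circ Cz=\0$ and $Cz$ is also a limit point. It follows that $(C^Lz)\circ(C^{L+1}z)=\0$. Both factors would be strictly positive if $z\ne\0$. So $\0$ is the only limit point of the bounded trajectory.
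\end{proof}

Inequality \eqref{eq:V} involves one virus at a time, and it also yields a rate.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{a:init}--\ref{a:irr} hold for a system that is not saturated, and let $\rho(M^k)\le1$ for some $k\in[m]$. Then there is a constant $K$, independent of the initial state, such that $\|x^k[t]\|\le K/t$ for all $t\ge1$.
\end{corollary}
\begin{proof}
The derivation of \eqref{eq:V} used no spectral condition on the other viruses. On $[0,1]^n$, both $V(x)^2$ and $p^\top(x\circ x)$ lie between positive multiples of $\|x\|^2$. Therefore $V_t=V(x^k[t])$ satisfies $V_{t+1}\le V_t-cV_t^2$ for a constant $c>0$. As long as $V_{t+1}>0$, this gives $1/V_{t+1}-1/V_t\ge cV_t/V_{t+1}\ge c$. Hence $V_t\le1/(ct)$.
\end{proof}

For completeness we also recover Proposition~2 and Theorem~2 of \cite{source}. The next proof is the monotone iteration of \cite[Theorem~5]{mei}, written for heterogeneous rates.

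\begin{prop}\label{prop:endemic}
Let Assumptions \ref{a:init}--\ref{a:irr} hold, and let $\rho(M^k)>1$ for some $k\in[m]$. Then \eqref{eq:model} has an equilibrium in $\D$ with $x^k\gg\0$ and $x^l=\0$ for all $l\ne k$.
\end{prop}
\begin{proof}
Drop the index $k$, and take $v\gg\0$ with $Mv=\lambda v$, where $\lambda=\rho(M)>1$. For $z\gg\0$ define
\[
T_i(z)=\frac{(Cz)_i}{h\delta_i+(Cz)_i}\in(0,1].
\]
The map $T$ is continuous and order preserving. Choose $\epsilon>0$ with $\epsilon Cv\le(\lambda-1)\1$. Since $(Cv)_i=(h\delta_i+\lambda-1)v_i$, we have $T(\epsilon v)\ge\epsilon v$. The iterates of $T$ from $\epsilon v$ therefore increase to a fixed point $\tilde x$ with $\0\ll\tilde x\le\1$. The identity $T(\tilde x)=\tilde x$ rearranges to $(\1-\tilde x)\circ C\tilde x=hD\tilde x$, which is the equilibrium equation when the other viruses are absent.
\end{proof}

The uniqueness criterion holds without any exception.

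\begin{theorem}\label{thm:unique}
Let Assumptions \ref{a:init}--\ref{a:irr} hold. Then \eqref{eq:model} has no equilibrium in $\D$ other than the healthy state if and only if $\rho(M^k)\le1$ for every $k\in[m]$.
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{prop:endemic}. Sufficiency follows from Theorem~\ref{thm:main} if the system is not saturated. In a saturated system an equilibrium satisfies $x=Cx-x\circ Cx$. Multiplying by $w^\top$ gives $x\circ Cx=\0$. Then $x=Cx$, so $x\circ x=\0$.
\end{proof}

\section{Examples}\label{sec:ex}

In both examples $n=2$, $h=1$, and
\[
J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]

\subsection{Two Viruses at the Threshold}

Let $m=2$, $D^k=\frac12I$, and $B^k=\frac12J$. Then $\rho(M^k)=1$ and $N=\frac12M^k$, so we may take $w=\1$ and $p=\frac12\1$. Suppose that the second virus is absent, and let $x$ be the state of the first.

The state $x=(1,0)^\top$ moves to $(\frac12,\frac12)^\top$. Here $x\circ Cx=\0$ and the linear function $w^\top x$ does not change, whereas $V$ falls from $\frac32$ to $\frac54$. The same state shows that the critical case in \cite{source} needs an additional argument: its last step infers $x=\0$ from the vanishing of an expression that is zero here.

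From $x[0]=\1$, the trajectory is $x[t]=\xi_t\1$ with $\xi_{t+1}=\xi_t-\frac12\xi_t^2$. Thus $1/\xi_{t+1}-1/\xi_t=1/(2-\xi_t)\le1$, and $\xi_t\ge1/(t+1)$. The order $1/t$ in Corollary~\ref{cor:rate} therefore cannot be improved in general.

\subsection{The Single Virus Exception}

Let $m=1$, $D^1=I$, and $B^1=J$. Assumptions \ref{a:pos}--\ref{a:irr} hold and $\rho(M^1)=1$. The trajectory from $(1,0)^\top\in\D$ alternates forever between $(1,0)^\top$ and $(0,1)^\top$. This is the smallest instance of the exception in Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:con}

Under the assumptions of \cite{source}, global stability of the healthy state for two or more viruses at or below the threshold follows from one inequality for the infection levels and one for their squares. Their weighted sum gives a strict Lyapunov function and a decay bound of order $1/t$. The same holds for a single virus unless the system is saturated. For a saturated system, the healthy state attracts all of $\D$ exactly when the graph is aperiodic.

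\end{document}
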